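# LOWER BOUNDS FOR OPTIMALITY CONDITIONS IN SET-VALUED LAGRANGE DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A. Grad introduced a Lagrange dual for set-valued problems ordered by the quasi interior of a cone, and gave sufficient conditions for dual optimality and dual attainment. We prove lower bounds for conditions that are also necessary. The conditions considered have finitely many real variables and are built from polynomial inequalities and membership tests for the values of the objective. For problems with two variables, two objectives, one linear Slater constraint and an objective whose graph is a polytope, dual optimality is expressed by a condition with quantifier prefix ∃∀∃, but by none with prefix ∀∃∀. In particular, no multiplier rule of the form ∃∀ characterizes it. When the graph is given as the projection of a rational polyhedron, recognizing a dual solution is $\Sigma_3^p$-complete, whereas recognizing a primal solution is in NP. For a class of convex problems in $\ell^2$ satisfying the quasi interior constraint qualification, both lower bounds hold for the mere existence of a dual solution.

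*2020 Mathematics Subject Classification.* 90C46, 49N15, 90C29, 90C60.

*Key words and phrases.* Set-valued optimization, set criterion, quasi interior, converse duality, quantifier alternation.

## 1. Introduction

Let $Y$ and $Z$ be locally convex spaces ordered by convex cones $K$ and $C$, and let $F:X\to\mathcal P(Y)$ and $G:\operatorname{dom}F\to Z$ be given. We consider the problem

$$(P)\qquad \underset{G(x)\in -C}{\text{l-Min}_{\rm qi}}\ F(x)$$

under the **set criterion**: a value $F(x')$ is better than $F(x)$ if $F(x)\subseteq F(x')+\operatorname{qi}K$, where qi denotes the quasi interior.

Lagrange duals for the set criterion go back to D. Kuroiwa [12] and to E. Hernández and L. Rodríguez-Marín [9]. The dual $(D)$ studied here is due to A. Grad [5], who proved that an operator solves $(D)$ whenever it is a Lagrange multiplier at a feasible point [5, Theorem 5.5]. For convex data such an operator exists [5, Theorem 5.7] under the two hypotheses

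$$(Q_1)\qquad(\bar y,0)\notin\operatorname{qri}\big((F,G)(X)+K\times C\big)\ \text{ for some feasible }\bar x\text{ and some }\bar y\in F(\bar x),$$

$$(Q_2)\qquad 0\in\operatorname{qi}\big(G(\operatorname{dom}F)+C\big).$$

Here qri is the quasi-relative interior. Scalar hypotheses of this kind are analysed by C. Zălinescu [18].

These results give sufficient conditions. In linear programming the multiplier condition is also necessary for dual optimality, and converse duality theorems are a standard part of vector optimization, see R. I. Boţ, S. M. Grad and G. Wanka [3]. One may therefore hope to refine the conditions of [5] into characterizations of the same form, "there exist points and multipliers such that, for all points, certain inequalities hold". We show that this is impossible for conditions with finitely many real variables, in the sense of Definition 4.1.

Section 2 recalls the dual problem and the tools we need. In Section 3 we encode Boolean statements with three quantifiers into problems with $X=Y=\mathbb R^2$ and $Z=\mathbb R$, whose objective has a polytope as its graph. These problems satisfy $(Q_1)$ and $(Q_2)$.

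Section 4 shows that on this class dual optimality has a characterization of type ∃∀∃ and none of type ∀∃∀ (Theorem 4.3). This does not depend on any conjecture of complexity theory. Section 5 shows that recognizing dual solutions is $\Sigma_3^p$-complete when the graph is given by linear inequalities with auxiliary variables (Theorem 5.3). We know of no earlier lower bound of either kind for a dual under the set criterion.

Section 6 concerns the conclusion of the strong duality theorem. For a class of convex problems in $\ell^2$ satisfying $(Q_2)$, hypothesis $(Q_1)$ reduces to a condition of type ∃∀, while the existence of a dual solution obeys both lower bounds (Theorem 6.2).

## 2. Preliminaries

Throughout, $Y=\mathbb R^q$ and $K=\mathbb R^q_+$, so that $\operatorname{qi}K=\operatorname{int}K$. The space $Z$ is $\mathbb R^m$ or $\ell^2$, ordered componentwise, and the values of $F$ are compact. We write $A\prec B$ for the relation $B\subseteq A+\operatorname{qi}K$, denoted by $\trianglelefteq^l_{\operatorname{qi}K}$ in [5]. On nonempty compact sets it is transitive and irreflexive. Hence [5, Definition 5.6] takes the following form.

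**Definition 2.1.** A triple $(T,x,z)$ with $T\in\mathcal L(Z,Y)$, $x\in\operatorname{dom}F$ and $z\ge G(x)$ is **dual feasible** if there are no $x'\in\operatorname{dom}F$ and $z'\ge G(x')$ with
$$F(x')-Tz'\prec F(x)-Tz.$$
The set $F(x)-Tz$ is then a **dual value**. A dual value $V$ is **maximal** if no dual value $V'$ satisfies $V\prec V'$. An operator $T$ is a **qi-efficient solution to $(D)$** if some dual feasible triple $(T,x,z)$ has a maximal value.

The sufficient condition of [5, Theorem 5.5] is that $(T,\bar x,0)$ be dual feasible for some $\bar x$.

**Definition 2.2.** Problem $(P)$ is **polytopal** if $X=\mathbb R^n$, $Z=\mathbb R^m$, the graph of $F$ is a nonempty polytope and $G$ is affine. It is **planar** if, in addition,
$$n=q=2,\qquad m=1,\qquad \operatorname{dom}F=E:=[-1,2]\times[0,1],\qquad G(t,\xi)=t.$$

A planar problem satisfies Slater's condition, hence $(Q_2)$. It also satisfies $(Q_1)$: minimize the first coordinate of $y\in F(t,\xi)$ subject to $t\le0$. A minimizer $\bar y$ gives a boundary point $(\bar y,0)$ of the full-dimensional convex set in $(Q_1)$.

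Put $e:=(1,\dots,1)$ and $\Delta:=\{w\in K:\langle w,e\rangle=1\}$. For a nonempty compact set $A$ let $h_A(w):=\min_{y\in A}\langle w,y\rangle$. For polytopes $A$ and $B$ we have
$$A\prec B\iff h_A<h_B\ \text{ on }\Delta.\tag{2.1}$$
Suppose that $\operatorname{gr}F$ is a polytope. Then each function $x\mapsto h_{F(x)}(w)$ is polyhedral and convex. Moreover, an inequality description of $\operatorname{gr}F+\{0\}\times K$ provides a finite set $W\subseteq\Delta$ on which it suffices to test (2.1) whenever $A$ is a translate of a value of $F$.

A **weight** is a finitely supported probability measure $\mu$ on $\Delta$. We write $\bar\mu$ for its barycenter and put $f_\mu(x):=\int h_{F(x)}\,d\mu$. The next lemma is a standard use of separation and of Helly's theorem.

**Lemma 2.3.** *Let $\operatorname{gr}F\subseteq\mathbb R^n\times\mathbb R^q$ be a polytope, let $S\subseteq\operatorname{dom}F\times Y$ be convex, and let $(x,y)\in S$. The following statements are equivalent:*

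(a) *No $(x',y')\in S$ satisfies $F(x')+y'\prec F(x)+y$.*

(b) *For some weight $\mu$, the pair $(x,y)$ minimizes $f_\mu(x')+\langle\bar\mu,y'\rangle$ on $S$.*

(c) *There are $v_0,\dots,v_{n+q}\in F(x)$ such that no $(x',y')\in S$ satisfies $v_i+y\in F(x')+y'+\operatorname{qi}K$ for all $i$.*

*The points in* (c) *can be chosen among the vertices of $F(x)$.*

*Proof.* Each of (b) and (c) clearly implies (a). Assume (a). The convex set
$$\big\{\big(h_{F(x')+y'}(w)-h_{F(x)+y}(w)\big)_{w\in W}:(x',y')\in S\big\}+\mathbb R^W_+$$
misses the open negative orthant, and separation gives (b). For each vertex $v$ of $F(x)$, the pairs $(x',y')\in S$ with $v+y\in F(x')+y'+\operatorname{qi}K$ form a convex set. These finitely many sets have empty intersection, so Helly's theorem gives (c). □

We shall need to build operators from scalar multipliers. Let $w\in\Delta$, $\lambda,z\in Z$ and $y\in Y$ satisfy $\langle w,y\rangle=\langle\lambda,z\rangle$, and suppose that $z\ne0$ or $y=0$. Define
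$$Tz':=-\langle\lambda,z'\rangle e-\frac{\langle z,z'\rangle}{\|z\|^2}\big(y-\langle\lambda,z\rangle e\big),\tag{2.2}$$
omitting the last term if $z=0$. Then $-Tz=y$, and $\langle w,-Tz'\rangle=\langle\lambda,z'\rangle$ for all $z'$.

We close with three known results. Write $[N]:=\{0,\dots,N-1\}$. A function $\varphi:[N]^3\to\{0,1\}$ is called **valid** if
$$\exists a\ \forall b\ \exists c:\ \varphi(a,b,c)=1,$$
and such an $a$ is called a **witness**.

**Theorem 2.4** (see S. Basu, R. Pollack, M.-F. Roy [1, Chapters 5 and 11])**.** *Fix the number of variables and a bound on the degree. Any $s\ge2$ real polynomials admit a cylindrical decomposition into $s^{O(1)}$ cells, on each of which all of them have constant sign.*

**Theorem 2.5** (J. Håstad [8])**.** *There is $\varepsilon>0$ such that, for large $N$, every depth-four circuit of unbounded fan-in AND and OR gates on literals which computes*
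$$\bigvee_{i_1\in[N]}\ \bigwedge_{i_2\in[N]}\ \bigvee_{i_3\in[N]}\ \bigwedge_{i_4\in[N]}\ \bigvee_{i_5\in[N]}\chi_{i_1\dots i_5}\tag{2.3}$$
*has size at least $2^{N^\varepsilon}$.*

**Theorem 2.6** (L. J. Stockmeyer [15], C. Wrathall [17])**.** *Deciding whether a function $\varphi:[2^d]^3\to\{0,1\}$, given by a Boolean circuit, is valid is $\Sigma_3^p$-complete.*

## 3. A family of planar problems

In this section $N=2^d$ with $d\ge1$, and $\varphi:[N]^3\to\{0,1\}$ is arbitrary.

### 3.1. Functions on a grid

For $k\in[N^2]$ put $r_k:=1+15Nk$, and let $R:=r_{N^2-1}+N$. The integers in $[0,R]$ are called **nodes**. The node $r_{Na+b}+c$ is the **test node** of $(a,b,c)\in[N]^3$, and the nodes $r_k,\dots,r_k+N-1$ form the $k$-th **cluster**. A function given on the nodes is always extended to $[0,R]$ by linear interpolation.

Put $\eta:=64N^2$ and $g(j):=R^2+\eta N^2-j^2$. Then $g$ is concave and $g\ge\eta N^2$. For $\alpha\in[0,N-1]$ and $a\in[N]$ define
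$$\omega(\alpha,a):=(\alpha-a)^2-\min_{a'\in[N]}(\alpha-a')^2\ \ge0$$
and
$$D_\alpha(j):=\begin{cases}g(j)&\text{if }j\in\{0,R\},\\ g(j)-1+\eta\big(\varphi(a,b,c)+\omega(\alpha,a)\big)&\text{if $j$ is the test node of }(a,b,c),\\ 0&\text{otherwise.}\end{cases}$$
Note that $D_\alpha\ge0$ and $D_\alpha(N+1)=0$.

**Lemma 3.1.** (a) *If $a^*$ is a witness, then every concave function $h$ with $h>D_{a^*}$ on $[0,R]$ satisfies $h>g$ on $[0,R]$.*

(b) *If $\varphi$ is not valid, then for each $\alpha\in[0,N-1]$ there is an affine function $\ell>D_\alpha$ with $\ell(j)=g(j)$ at some node $j$.*

*Proof.* (a) Each cluster contains a node $j_k$ with $D_{a^*}(j_k)\ge g(j_k)+\eta-1$. For $k=Na^*+b$ this holds because $a^*$ is a witness. For the other clusters it holds because $\omega(a^*,a)\ge1$ when $a\ne a^*$.

For nodes $i\le j\le i'$, the chord of $g$ over $[i,i']$ has the value $g(j)-(j-i)(i'-j)$ at $j$. Since $j_{k+1}-j_k\le16N-1$, concavity gives, for $j_k\le j\le j_{k+1}$,
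$$h(j)>g(j)-\tfrac14(16N-1)^2+\eta-1\ge g(j).$$
For $0\le j\le j_0$ we use $j_0\le N$ and $D_{a^*}(0)=g(0)$ to obtain
$$h(j)>g(j)-j(j_0-j)+(\eta-1)j/j_0\ge g(j).$$
The last interval is treated in the same way, since $R-j_{N^2-1}\le N$. Thus $h>g$ at all nodes, and by concavity everywhere.

(b) Let $a\in[N]$ be nearest to $\alpha$, choose $b$ with $\varphi(a,b,\cdot)=0$, and put $k:=Na+b$. The function $\ell(j):=g(j)+(j-r_k)^2$ is affine and agrees with $g$ at $r_k$. It exceeds $D_\alpha$ at all nodes other than test nodes. It also does so on the $k$-th cluster, where $D_\alpha=g-1$.

Let $j$ lie in the cluster $k'=Na'+b'$, with $\delta:=|k'-k|\ge1$. Then $|a'-a|\le\delta$, so
$$\omega(\alpha,a')=(a-a')^2+2(a-a')(\alpha-a)\le\delta^2+\delta.$$
Since $|j-r_k|\ge14N\delta$, we conclude that
$$D_\alpha(j)-g(j)<3\eta\delta^2=192N^2\delta^2<(j-r_k)^2.\qquad\square$$

### 3.2. The problems and their duals

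We identify $r\in[0,R]$ with $(1-r/R,\,r/R)\in\Delta$. A vector $y\in\mathbb R^2$ then corresponds to the affine function $\ell_y(r):=(1-r/R)y_1+(r/R)y_2$, and $h_{A+y}=h_A+\ell_y$.

For $x=(t,\xi)\in E$ put
$$\theta:=\max\{t-1,\xi\}\in[0,1],\qquad\sigma:=1-t+\theta\ge0,\qquad\alpha:=(N-1)\xi/\theta,$$
with $\alpha:=0$ if $\theta=0$. Define
$$\psi(x,\cdot):=\sigma g+\theta D_\alpha\ \ge0.$$
Thus $\psi((0,0),\cdot)=g$ and $\psi((1,0),\cdot)=0$. Since $\sigma+t\ge1$, at every node $j$ we have
$$\psi(x,j)+t\,g(j)\ge g(j)\quad\text{for all }x\in E,\ \text{ with equality at }x=(1,0).\tag{3.1}$$

**Definition 3.2.** A **model** of $\varphi$ is the objective $F$ of a planar problem such that $h_{F(x)}=H+\psi(x,\cdot)$ for all $x\in E$, where $H$ does not depend on $x$.

To see that models exist, put
$$\rho:=\max_{a'\in[N]}\big\{2a'(N-1)\xi+(N^2-a'^2)\theta\big\}\in[0,2N^2].$$
Both $\theta$ and $\rho$ are polyhedral convex functions of $x$, and
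$$\theta\,\omega(\alpha,a)=\rho-2a(N-1)\xi+(a^2-N^2)\theta.$$
Therefore
$$\psi(x,\cdot)=(1-t)p_0+\xi p_1+\theta p_2+\rho p_3,\tag{3.2}$$
where $p_0=g$ and the other functions have the following values.

| node | $p_1$ | $p_2$ | $p_3$ |
|---|---|---|---|
| test node of $(a,b,c)$ | $-2\eta(N-1)a$ | $2g-1+\eta(\varphi(a,b,c)+a^2-N^2)$ | $\eta$ |
| $0$ or $R$ | $0$ | $2g$ | $0$ |
| any other | $0$ | $g$ | $0$ |

As $p_2,p_3\ge0$, each $\psi(\cdot,j)$ is polyhedral and convex.

Choose $M$, depending only on $N$, with $\psi\le M$, and put $H(j):=-Mj^2$. Second differences show that $H+\psi(x,\cdot)$ is concave. For $x\in E$ let
$$F_\varphi(x):=\big\{y\le M'e:\ \ell_y(j)\ge H(j)+\psi(x,j)\text{ for all nodes }j\big\}.\tag{3.3}$$
Here $M'$ depends only on $N$ and is so large that $y\le M'e$ whenever $\ell_y$ is an affine piece of some $H+\psi(x,\cdot)$. A concave piecewise affine function is the minimum of its pieces, so $F_\varphi$ is a model of $\varphi$.

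**Lemma 3.3.** *Let $F$ be a model of $\varphi$, let $a^*$ be a witness, and put $x^*:=(2,a^*/(N-1))$.*

(a) *No $x\in E$ satisfies $F(x)\prec F(x^*)$.*

(b) *If $(t,\xi)\in E$ and $F(x^*)\prec F(t,\xi)+y$, then there are $\tau,\xi'\in[0,1]$ with*
$$F(\tau t,\xi')+\tau y\prec F(t,\xi)+y.$$

*Proof.* We have $\psi(x^*,\cdot)=D_{a^*}$. This function vanishes at $N+1$ while $\psi\ge0$, which proves (a). With $\ell:=\ell_y$, the hypothesis of (b) reads
$$\sigma g+\theta D_\alpha+\ell>D_{a^*}\ge0.$$

If $\theta=0$, the left side is concave, so it exceeds $g$ by Lemma 3.1(a). Take $\tau=\xi'=0$.

If $\theta>0$ and $\sigma=0$, then $t=1+\theta$. Take $\tau=1/t$ and $\xi'=0$. This choice works because
$$(\theta D_\alpha+\ell)-\frac{\ell}{t}=\frac\theta t\,(tD_\alpha+\ell)\ge\frac\theta t\,(\theta D_\alpha+\ell)>0.$$

If $\theta>0$ and $\sigma>0$, then $\theta=\xi>\max\{0,t-1\}$. For $\xi'$ near $\xi$ we have $\psi((t,\xi'),\cdot)=(1-t)g+\xi'(g+D_{N-1})$. Take $\tau=1$ and $\xi'$ slightly smaller than $\xi$. □

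**Theorem 3.4.** *Let $F$ be a model of $\varphi$. Then $T=0$ is a qi-efficient solution to $(D)$ if and only if $\varphi$ is valid.*

*Proof.* Let $\varphi$ be valid. The triple $(0,x^*,2)$ is dual feasible by Lemma 3.3(a). Suppose that $z\ge t$ and $F(x^*)\prec F(t,\xi)-Tz$. Lemma 3.3(b) gives
$$F(\tau t,\xi')-T(\tau z)\prec F(t,\xi)-Tz,\qquad \tau z\ge\tau t.$$
So $(T,(t,\xi),z)$ is not dual feasible. Hence $F(x^*)$ is maximal.

Now let $\varphi$ not be valid, and let $(0,x,z)$ be dual feasible. Then $\sigma=0$, since otherwise $F(1,0)\prec F(x)$. So $\psi(x,\cdot)\le D_\alpha$. Lemma 3.1(b) provides a vector $y$ and a node $j$ with
$$F(x)\prec F(1,0)+y,\qquad\ell_y(j)=g(j).$$
Put $Tz':=-z'y$. By (3.1), the pair $((1,0),1)$ minimizes $h_{F(x')-Tz'}(j)$ subject to $z'\ge G(x')$. Hence $F(1,0)+y$ is a dual value, and $F(x)$ is not maximal. □

**Remark 3.5.** (a) In a model, $F(1,0)\prec F(\bar x)$ for every feasible $\bar x$, so no triple $(0,\bar x,0)$ is dual feasible. Already $N=2$ and $\varphi\equiv1$ therefore give a dual solution that is a multiplier at no feasible point.

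(b) The triples constructed in the proof have $z=G(x)$ and $-T(C)\subseteq K$. Thus Theorem 3.4, and the lower bounds drawn from it, also hold for the dual formed with the Lagrangian $F(x)+\Lambda G(x)$ and positive operators $\Lambda$.

## 4. The quantifiers of a dual optimality condition

**Definition 4.1.** A **condition** on planar problems is a first-order formula with finitely many real variables, the same for all $F$. Its atoms are polynomial inequalities with real coefficients and statements
$$y\in F(x),\qquad y\in F(x)+K,\qquad y\in F(x)+\operatorname{qi}K,\tag{4.1}$$
in which the coordinates of $x$ and $y$ are polynomials in the variables. It has **type ∃∀∃** if it consists of three blocks of quantifiers in this order, followed by a quantifier-free formula. Other types are defined likewise. Blocks may be empty.

Type ∀∃∀ thus covers, up to equivalence, all Boolean combinations of conditions of type ∃∀. Products such as $Tz$ and $\langle y^*,y\rangle$ are allowed, so a condition may involve any fixed number of operator and scalar multipliers.

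**Proposition 4.2.** *There is no condition of type ∀∃∀ which, for all $N=2^d$ and all $\varphi$, holds for $F_\varphi$ exactly when $\varphi$ is valid.*

*Proof.* Suppose that $\Theta$ is such a condition.

*Step 1: each atom needs few values of $\varphi$.* For $x\in E$ and $y\in\mathbb R^2$, the sequence
$$s_j:=\ell_y(j)-H(j)-\psi(x,j),\qquad 0\le j\le R,$$
is convex. The statements (4.1) for $F_\varphi$ are decided by whether $x\in E$, whether $y\le M'e$, and the sign of $\min_js_j$.

By (3.2), $s_j$ equals one of $O(N)$ affine expressions in $(x,y)$. Which one applies depends on the active pieces of $\theta$ and $\rho$ and on at most one value of $\varphi$. Let $\mathcal L_N$ consist of:

- all these expressions, for all $j$, and their pairwise differences;
- the pairwise differences of the affine pieces of $\theta$, and of those of $\rho$;
- the affine functions defining $x\in E$ and $y\le M'e$.

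This family has $N^{O(1)}$ members and does not depend on $\varphi$. Once their signs at $(x,y)$ are known, a binary search on the sign of $s_{j+1}-s_j$ finds the sign of $\min_js_j$. The search reads $O(\log N)$ values of $\varphi$.

*Step 2: the quantifiers become finite.* Substitute the arguments of each atom (4.1) of $\Theta$ into the members of $\mathcal L_N$, and add the polynomials occurring in $\Theta$. We obtain $N^{O(1)}$ polynomials of bounded degree in a fixed number of variables. Take a decomposition as in Theorem 2.4.

On each cell, the quantifier-free part of $\Theta$ is a function of $\varphi$ alone. By Step 1 it is computed by a decision tree of depth $O(\log N)$. By cylindricity, each block of quantifiers, starting with the innermost, can be replaced by a conjunction or disjunction over the cells lying above a cell of the preceding variables. Hence, for all $\varphi$,
$$\bigvee_a\bigwedge_b\bigvee_c\varphi(a,b,c)=\bigwedge_i\bigvee_j\bigwedge_k\mathcal T_{ijk}(\varphi),\tag{4.2}$$
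where $i,j,k$ take $N^{O(1)}$ values and the $\mathcal T_{ijk}$ are decision trees of depth $O(\log N)$. Negation gives the same identity with $\bigvee$ and $\bigwedge$ interchanged.

*Step 3: the contradiction.* Apply (4.2) to the three inner levels of (2.3) and merge the adjacent conjunctions. The result is a disjunction of formulas $\bigwedge\bigvee\bigwedge$ of decision trees. By repeating terms, we may assume that all ranges in these formulas equal one power of two $N'=N^{O(1)}$.

Apply the negated identity, with $N'$ in place of $N$, to each of these formulas. Merge the adjacent disjunctions and compose the trees. Then (2.3) becomes a formula $\bigvee\bigwedge\bigvee$ of $N^{O(1)}$ decision trees of depth $O(\log^2N)$. A tree of depth $s$ is a disjunction of at most $2^s$ conjunctions of literals. So (2.3) has a depth-four circuit of size $2^{O(\log^2N)}$, contrary to Theorem 2.5. □

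**Theorem 4.3.** *On the class of planar problems the following statements hold:*

(a) *"$T$ is a qi-efficient solution to $(D)$" is equivalent to a condition of type ∃∀∃.*

(b) *Even for $T=0$, it is equivalent to no condition of type ∀∃∀.*

*Proof.* (a) By Lemma 2.3(c), dual feasibility of $(T,x,z)$ is expressed by a formula $\mathrm{Feas}(T,x,z)$ of type ∃∀. The operator $T$ solves $(D)$ if and only if there are $x,z$ with $\mathrm{Feas}(T,x,z)$ such that, for all $T',x',z'$,
$$\neg\,\mathrm{Feas}(T',x',z')\quad\text{or}\quad\exists v\in F(x'):\ v-T'z'+Tz\notin F(x)+\operatorname{qi}K.$$
This statement has a prenex form of type ∃∀∃.

(b) Combine Theorem 3.4 and Proposition 4.2. □

**Remark 4.4.** By Lemma 2.3(c), primal qi-efficiency and the sufficient condition of [5, Theorem 5.5] both have type ∃∀. Every condition of that type which is sufficient for dual optimality therefore misses a dual solution of some planar problem. Two objectives are needed for this: for feasible polytopal problems with $q=1$, linear programming duality makes the condition of [5] necessary.

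The use of circuit lower bounds to prove inexpressibility over the reals comes from constraint databases, see S. Grumbach, J. Su and C. Tollu [6]. Our results do not concern the complete-lattice dual of A. H. Hamel and A. Löhne [7], which has a different solution concept.

## 5. The complexity of recognizing dual solutions

In this section a polytopal problem is given by the rational coefficients of $G$ and by a **lift** of $\operatorname{gr}F$. A lift is a rational system of linear inequalities, with auxiliary variables, whose solution set projects onto $\operatorname{gr}F$. In polyhedral set optimization a description without auxiliary variables is usually unavailable, see A. Löhne [13].

### 5.1. Models with small lifts

**Lemma 5.1.** *From a Boolean circuit for $\varphi:[2^d]^3\to\{0,1\}$ one can compute in polynomial time a lift of the graph of a model of $\varphi$.*

*Proof.* A *program* is a list of functions of $r$, each of which is a rational affine function, a rational linear combination of earlier entries, or the minimum of two earlier entries. It is *positive* if the linear combinations have nonnegative coefficients. General programs can also form maxima, positive parts and absolute values.

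*Step 1: each $p_i$ in (3.2) has a program of polynomial size.* The values of $p_i$ at the nodes are integers with $O(d)$ digits, computed by a Boolean circuit of polynomial size. Split $p_i$ according to sign, binary digit and residue of the node modulo $4$. It then suffices to treat
$$p(r)=\sum_{k\in J}\big(1-|r-4k-\iota|\big)^+,\qquad r\in[0,R],$$
where $\iota\in[4]$, the set $J\subseteq[2^L]$ is given by a circuit, and $L=O(d)$ satisfies $2^{L+2}\ge R+4$.

Put $u_L:=r-\iota+1$ and $\delta_L:=|r-\iota|$. For $l=L-1,\dots,0$ put
$$b_l:=\min\{1,(u_{l+1}-2^{l+2}+1)^+\},\qquad u_l:=u_{l+1}-2^{l+2}b_l,\qquad\delta_l:=|\delta_{l+1}-2^{l+2}|.$$
Then $\delta:=\min\{\delta_0,4-\delta_0\}$ is the distance from $r-\iota$ to $4\mathbb Z$. If $|r-4k-\iota|<1$, the $b_l$ are the binary digits of $k$. Evaluate the circuit for $J$ on the $b_l$, using $\min$, $\max$ and $1-(\cdot)$ for its gates. The output $\beta$ always lies in $[0,1]$, and $p=\min\{\beta,(1-\delta)^+\}$.

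*Step 2: $p_i=h_{A_i}-h_{B_i}$ for polygons with small lifts.* The identity
$$\min\{h_1-h_1',\,h_2-h_2'\}=\min\{h_1+h_2',\,h_2+h_1'\}-(h_1'+h_2')$$
and the splitting of coefficients by sign turn a program into the difference of two positive programs, with a linear increase in size.

Let $h$ be computed by a positive program. Introduce a variable for each entry and bound it above by the defining expression, using two inequalities for a minimum. This gives
$$h(r)=\max\big\{\langle c,v\rangle:\ Pv\le(1-r/R)b^1+(r/R)b^2\big\}.$$
The system $Pv<0$ is solvable, by choosing the variables successively. So $\Pi:=\{\pi\ge0:P^{\mathsf T}\pi=c\}$ is bounded. By linear programming duality, $h=h_A$ for
$$A:=\{(\langle\pi,b^1\rangle,\langle\pi,b^2\rangle):\pi\in\Pi\}.$$
Replacing $c$ by $\tau c$ yields a lift of $\{(\tau,y):\tau\ge0,\ y\in\tau A\}$.

*Step 3: the epigraph of $\rho$ has a small lift.* Let $\Gamma_l(\zeta,\vartheta):=\max_{a\in[2^l]}(2a\zeta-a^2\vartheta)$, so that $\Gamma_0=0$. Put $n_l:=2^l-1$. The reflection $a\mapsto n_l-a$ shows that $\Gamma_l(\zeta,\vartheta)$ is the larger of the values of
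$$v\mapsto n_lv+\Gamma_{l-1}(\zeta-v,\vartheta)$$
at $v=0$ and at $v=2\zeta-n_l\vartheta$. This function is increasing, because $n_l>2a$ for $a\in[2^{l-1}]$. Hence
$$\Gamma_l(\zeta,\vartheta)=\min\big\{n_lv+\Gamma_{l-1}(\zeta-v,\vartheta):\ v\ge0,\ v\ge2\zeta-n_l\vartheta\big\}.$$
It follows that
$$\rho=\min\big\{N^2\vartheta+\Gamma_d((N-1)\xi,\vartheta):\ \vartheta\ge t-1,\ \vartheta\ge\xi\big\}$$
is the value of a linear program with $d+1$ variables, jointly linear in these variables and $x$.

*Step 4: the model.* Put $\kappa:=2N^2$. For $x\in E$ let $F(x)$ be the union of the sets
$$\sum_{i=0}^3\big((\kappa+s_i)A_i+(\kappa-s_i)B_i\big)$$
over $s_0=1-t$, $s_1=\xi$, $s_2\in[\theta,\kappa]$ and $s_3\in[\rho,\kappa]$. The graph of $F$ is bounded, and Steps 2 and 3 give a lift of it. Since $p_2,p_3\ge0$, formula (3.2) yields $h_{F(x)}=H+\psi(x,\cdot)$ with $H:=\kappa\sum_i(h_{A_i}+h_{B_i})$. All steps take polynomial time. □

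### 5.2. Completeness

For the upper bound we first eliminate the competing operator from the definition of maximality.

**Lemma 5.2.** *Let $(P)$ be polytopal, and let $x\in\operatorname{dom}F$, $z\ge G(x)$ and $y\in Y$. There is a dual feasible triple $(T,x,z)$ with $-Tz=y$ if and only if both of the following hold:*

(i) *$z\ne0$ or $y=0$;*

(ii) *there are no $x'\in\operatorname{dom}F$ and $\tau\in\mathbb R$ with $G(x')\le\tau z$ and $F(x')+\tau y\prec F(x)+y$.*

*Proof.* Necessity follows by taking $z'=\tau z$ in Definition 2.1. Conversely, (ii) and Lemma 2.3(b) give a weight $\mu$ such that $(x,1)$ minimizes $f_\mu(x')+\tau\langle\bar\mu,y\rangle$ subject to $G(x')\le\tau z$. This problem is polyhedral, so it has a multiplier $\lambda\ge0$. As $\tau$ is free, we obtain $\langle\bar\mu,y\rangle=\langle\lambda,z\rangle$ and
$$f_\mu(x')+\langle\lambda,G(x')\rangle\ge f_\mu(x)+\langle\lambda,z\rangle\quad\text{for all }x'\in\operatorname{dom}F.$$
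Define $T$ by (2.2) with $w=\bar\mu$. Then $(T,x,z)$ is dual feasible by Lemma 2.3. □

**Theorem 5.3.** *For polytopal problems given by lifts, deciding whether a rational operator $T$ is a qi-efficient solution to $(D)$ is $\Sigma_3^p$-complete. It remains so for planar problems and $T=0$.*

*Proof.* Hardness follows from Theorem 2.6, Lemma 5.1 and Theorem 3.4. We prove membership. Let $\mathcal V$ be the set of all $(x,z,y)$ with $x\in\operatorname{dom}F$ and $z\ge G(x)$ that satisfy (i) and (ii).

For rational arguments, dual feasibility and membership in $\mathcal V$ are in NP. Indeed, one guesses the vertices in Lemma 2.3(c), which have polynomial encoding length, and checks that a system of weak and strict linear inequalities is infeasible. Failure of $\prec$ between translates of two values is also in NP, since one vertex certifies it. By Lemma 5.2, $T$ solves $(D)$ if and only if
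$$\exists(x,z)\ \Big[(T,x,z)\text{ is dual feasible, and }\forall(x',z',y')\in\mathcal V:\ F(x)-Tz\not\prec F(x')+y'\Big].\tag{5.1}$$
This is a $\Sigma_3^p$ statement, provided both quantifiers can be restricted to rational points of polynomial length.

Call a set *small* if it is a finite Boolean combination of half-spaces whose coefficients have length polynomial in the input. The number of half-spaces is unrestricted. A nonempty small set contains a rational point of polynomial length, and a projection of a small set is small. Both facts follow from the vertex and facet bounds in A. Schrijver [14, Chapter 10], after strict inequalities are given a common positive slack variable. We nest projections only a bounded number of times.

It follows that the relation $F(x)+y\prec F(x')+y'$ is small. For the given $T$, so is the set of $(x,z)$ such that $(T,x,z)$ is dual feasible. We may also assume that $W$, the inequalities of $\operatorname{dom}F$ and the affine pieces of $x\mapsto h_{F(x)}(w)$, $w\in W$, have coefficients of polynomial length.

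We show that $\mathcal V$ is small. By convexity and polyhedrality, (ii) fails if and only if there is a direction $(\dot x,\dot\tau)$ such that:

- $\dot x$ is tangent to $\operatorname{dom}F$ at $x$;
- $\langle\nabla G_i,\dot x\rangle\le\dot\tau z_i$ whenever $G_i(x)=z_i$;
- $\langle\gamma,\dot x\rangle+\dot\tau\langle w,y\rangle<0$ for each $w\in W$ and each gradient $\gamma$ of a piece of $h_{F(\cdot)}(w)$ active at $x$.

By homogeneity we can take $\dot\tau\in\{-1,0,1\}$. For each such $\dot\tau$ and each pattern of active constraints and pieces, the system is linear in $(\dot x,z,y)$. The pairs $(x,z)$ with a given pattern form a small set. Hence $\mathcal V$ is small.

Consequently the pairs $(x,z)$ satisfying the bracket in (5.1) form a small set. For a pair of polynomial length, so do the counterexamples $(x',z',y')$ to the universal statement. Both quantifiers can therefore be restricted as required. □

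**Remark 5.4.** The certificate of Lemma 2.3(c) places primal qi-efficiency in NP. Thus, unless the polynomial hierarchy collapses, passing to the dual raises the complexity by at least two levels.

The closest hardness results we know concern multilevel linear programs: those of R. G. Jeroslow [11], and the NP-completeness theorem of N. Sugishita and M. Carvalho [16], which also reads many digits from one real variable. There the nested levels belong to the problem, whereas here they are created by dualizing a single convex problem. In Lemma 5.1, Step 2 follows the translation of piecewise linear networks into differences of polytopes in L. Zhang, G. Naitzat and L.-H. Lim [19] and C. Hertrich and G. Loho [10]. Step 3 uses the folding idea of A. Ben-Tal and A. Nemirovski [2]. Complexity is used to rule out characterizations in convex geometry by S. H. Chan and I. Pak [4].

## 6. An application to dual attainment in $\ell^2$

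The dual of a planar problem always has a solution, by [5, Theorem 5.7]. We now replace the constraint by one in $\ell^2$. Put
$$U:=\{u\in\ell^2:\ -2^{-i}\le u_i\le2^{1-i}\text{ for all }i\ge1\},\qquad t(u):=\sum_iu_i\in[-1,2].$$
With the objective $F$ of a planar problem we associate the problem
$$(\widehat P_F)\qquad\underset{(u,\xi)\in U\times[0,1],\ u\le0}{\text{l-Min}_{\rm qi}}\ F(t(u),\xi),$$
in which $Z=\ell^2$, $C=\ell^2_+$ and $G(u,\xi)=u$. Its dual is denoted by $(\widehat D_F)$.

The objective has a compact convex graph, and minimizing any scalarization gives a qi-efficient solution to $(\widehat P_F)$. The cone generated by $U$ contains all finitely supported sequences, so $(Q_2)$ holds. Thus every hypothesis of [5, Theorem 5.7] is satisfied, except possibly $(Q_1)$.

**Proposition 6.1.** *Let $F$ be a model of $\varphi$. Then $(\widehat D_F)$ has a qi-efficient solution if and only if $\varphi$ is valid.*

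*Proof.* Let $\varphi$ be valid. The point $u^*:=(2^{1-i})_i$ has $t(u^*)=2$, so $F(x^*)$ is a dual value for $T=0$ by Lemma 3.3(a). If $u\in U$, $z\ge u$ and $\tau\in[0,1]$, then $\tau u\in U$, $\tau z\ge\tau u$ and $t(\tau u)=\tau t(u)$. As in Theorem 3.4, Lemma 3.3(b) shows that $F(x^*)$ is maximal.

Now let $\varphi$ not be valid. We regard weights as measures on $[0,R]$ and put $\psi_\mu(x):=\int\psi(x,\cdot)\,d\mu$. This function differs from $f_\mu$ by a constant.

*Claim. Let $\nu>0$, and let $x=(t,\xi)$, with $t>-1$, minimize $\psi_\mu(t',\xi')+\nu t'$ on $E$. If $\ell_y(\bar\mu)<\nu t$, then $F(x)+y\prec V'$ for some dual value $V'$.*

For large $k$ there is $u\in U$ with $t(u)=t$ and $u_i=2^{1-i}$ for all $i>k$. Let $\lambda_i:=\nu$ for $i\le k$ and $\lambda_i:=0$ otherwise. For $u'\in U$ and $z'\ge u'$ we have
$$\langle\lambda,z'\rangle\ge\nu\,t(u')-\nu2^{1-k},$$
with equality for $z'=u'=u$. So $(u,\xi,u)$ minimizes $\psi_\mu(t(u'),\xi')+\langle\lambda,z'\rangle$ subject to $z'\ge u'$. For large $k$, the number $\varepsilon:=\langle\lambda,u\rangle-\ell_y(\bar\mu)$ is positive. Since $u\ne0$, formula (2.2) and Lemma 2.3 show that $F(x)+y+\varepsilon e$ is a dual value. This proves the claim.

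Let $(T,(u,\xi),z)$ be any dual feasible triple. Put $t:=t(u)$, $x:=(t,\xi)$, $y:=-Tz$ and $V:=F(x)+y$. We show that $V$ is not maximal.

By Lemma 2.3(b) there is a weight $\mu$ such that $(u,\xi,z)$ minimizes $\psi_\mu(t(u'),\xi')+\langle\lambda,z'\rangle$ subject to $z'\ge u'$, where $\lambda\in\ell^2$ represents the functional $z'\mapsto\ell_{-Tz'}(\bar\mu)$. Hence $\lambda\ge0$ and $\ell_y(\bar\mu)=\langle\lambda,u\rangle$.

Thus $(x,u)$ minimizes $\psi_\mu(t',\xi')+\langle\lambda,u'\rangle$ on $E\times U$ subject to $t'-t(u')=0$. The constraint function has range $[-3,3]$, so there is a scalar multiplier $\nu$. This means that
$$x\text{ minimizes }\psi_\mu(t',\xi')+\nu t'\text{ on }E,\qquad u\text{ minimizes }\sum_i(\lambda_i-\nu)u'_i\text{ on }U.\tag{6.1}$$

If $t=-1$, then $u_i=-2^{-i}$ for all $i$. So $\lambda_i\ge\nu$ for all $i$, which gives $\nu\le0$. But then $(1,0)$ is strictly better than $x$ in (6.1). Hence $t>-1$. Also $\nu\ge0$, because $\nu<0$ would force $t=-1$. Finally,
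$$\ell_y(\bar\mu)-\nu t=\min_{u'\in U}\sum_i(\lambda_i-\nu)u'_i\le0.$$
If $\nu>0$, this inequality is strict, since $\lambda_i\to0$. The claim then shows that $V$ is not maximal.

It remains to treat $\nu=0$. Then $\ell_y(\bar\mu)\le0$ and $\psi_\mu(x)=0$, so $\sigma=0$ and $\theta\int D_\alpha\,d\mu=0$. We find an affine function $\ell_{y'}$ and a node $j$ with
$$\theta D_\alpha+\ell_y<\ell_{y'}\ \text{ on }[0,R],\qquad\ell_{y'}(j)<g(j).\tag{6.2}$$

If $\ell_y\le0$ on $[0,R]$, it suffices to lower the function of Lemma 3.1(b) slightly.

Otherwise $\ell_y$ is positive at one endpoint and nonpositive at the other, which we call $j$. Then $\theta D_\alpha(j)+\ell_y(j)\le g(j)$. Equality would give $\theta=1$ and $\ell_y(j)=0$. In that case $\bar\mu=j$, so $\mu$ is concentrated at $j$ and $D_\alpha(j)=0$, which is false. The inequality is therefore strict, and a sufficiently steep affine function satisfies (6.2).

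By (6.2), $V\prec F(1,0)+y'$. By (3.1), the claim applies to the point $(1,0)$, the vector $y'$, the weight concentrated at $j$ and the multiplier $g(j)$. So $V$ is not maximal in this case either. □

**Theorem 6.2.** *Let $F$ range over the objectives of planar problems.*

(a) *No condition on $F$ of type ∀∃∀, in the sense of Definition 4.1, is equivalent to the existence of a qi-efficient solution to $(\widehat D_F)$.*

(b) *Given a lift of $\operatorname{gr}F$, deciding whether $(\widehat D_F)$ has a qi-efficient solution is $\Sigma_3^p$-hard.*

*Proof.* For (a), combine Propositions 6.1 and 4.2. For (b), combine Proposition 6.1, Lemma 5.1 and Theorem 2.6. □

**Remark 6.3.** For $(\widehat P_F)$, hypothesis $(Q_1)$ is equivalent to the following condition of type ∃∀: there are $w\in\Delta$ and $\bar y\in F(\bar t,\bar\xi)$, with $\bar t\le0$, such that $\bar y$ minimizes $\langle w,\cdot\rangle$ on $F(E)$.

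Indeed, if this condition holds, then $(w,0)$ properly supports the set in $(Q_1)$ at $(\bar y,0)$. Conversely, under $(Q_1)$ the proof of [5, Theorem 5.7] gives $w\in\Delta$ and $\lambda\in\ell^2_+$ with
$$\phi(t(u))+\langle\lambda,u\rangle\ge0\ \text{ on }U,\qquad\text{where }\phi(t):=\min_{\xi\in[0,1]} h_{F(t,\xi)}(w)-\langle w,\bar y\rangle.$$
Hence $\phi\ge0$ on $[-1,0]$, $\phi(\bar t)=0$, and $\phi(2^{1-i})\ge-\lambda_i2^{1-i}$ for all $i$. Since $\phi$ is convex and $\lambda_i\to0$, it follows that $\phi\ge0$ on $[-1,2]$.

Theorem 6.2 therefore shows that no weakening of $(Q_1)$ within type ∃∀, or even within type ∀∃∀, turns the strong duality theorem into an equivalence on this class.
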